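\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newcommand{\For}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Lev}{\mathrm{Lev}}
\newcommand{\ax}[1]{\mathsf{#1}}
\newcommand{\vT}{\mathbf{T}}
\newcommand{\vF}{\mathbf{F}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\res}{{\upharpoonright}}
\newcommand{\tv}[2]{\|#1\|_{#2}}

\begin{document}

\title{Truth Tables for the Modal Cube:\\ A Short Proof of Soundness and Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Truth Tables for the Modal Cube}
\institute{}
\maketitle

\begin{abstract}
Leme, Olarte, Pimentel and Coniglio characterized the fifteen normal logics of
the modal cube by non-deterministic matrices with at most eight values. They did
so in two ways: by level valuations, and by partial valuations that yield a
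decision procedure. We give a short, self-contained proof of both
characterizations, for the same matrices and for local consequence from
arbitrary sets of premises. A truth value is read as a classical value together
with a set of possible classical values. Soundness, completeness, analyticity
and co-analyticity then follow from one cycle of four inclusions. The proof needs
no formal derivations for the entries of the tables, no rules for extending a
table column by column, and no auxiliary formulas tailored to each logic. Kripke
completeness is not assumed.

\keywords{Modal logic \and Non-deterministic matrices \and Level valuations}
\end{abstract}

\section{Introduction}\label{sec:intro}

A formula of classical propositional logic can be decided by writing down a
finite table. Dugundji~\cite{Dugundji} showed that no finite matrix does the same
for the modal systems of Lewis, and modal logics are usually interpreted in
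Kripke models instead.

Kearns~\cite{Kearns} found a way to keep the tables. He let an entry offer several
values, obtaining what is now called an \emph{Nmatrix}~\cite{AvronLev}, and he
enforced necessitation by discarding valuations in infinitely many stages, or
\emph{levels}. His treatment of $\ax{KT}$, $\ax{S4}$ and $\ax{S5}$ was carried
over to further systems by Coniglio, Fari\~nas del Cerro and Peron~\cite{CFP15}
and by Omori and Skurt~\cite{OmoriSkurt}.

Each level quantifies over all formulas, so the definition supplies no algorithm.
For that, one has to recognize which rows of a finite table extend to valuations
that survive every level. Gr\"atz~\cite{Gratz} did this for $\ax{KT}$ and
$\ax{S4}$, and Lahav and Zohar~\cite{LahavZohar} for $\ax{K}$ and $\ax{KT}$. More
recently, the criterion for $\ax{S4}$ has been encoded for SMT
solvers~\cite{LOP26}.

The whole cube was treated by Leme, Olarte, Pimentel and Coniglio~\cite{LOPC}.
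For each of its fifteen logics they define an Nmatrix, its \emph{level
valuations}, and a class of rows called \emph{partial level-valuations}. Their
main result is that both semantics are sound and complete. It rests on two facts:
every partial level-valuation extends to a level valuation (\emph{analyticity}),
and every level valuation restricts to a partial one (\emph{co-analyticity}).

Theirs is the only proof for the whole cube that we know of. It contains three
case analyses over logics and truth values. Completeness of the level semantics
takes a derivation for each table entry. Analyticity takes rules for choosing the
value in a new column. Co-analyticity takes a catalogue of auxiliary formulas,
and an intermediate kind of partial valuation borrowed from Gr\"atz. We prove the
same results without these three analyses, by means of two devices.

\smallskip\noindent
{\bf Values as pairs.} We write a value as $(x,X)$, where $x\in\{0,1\}$ is the
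actual truth value and $X\subseteq\{0,1\}$ is the set of possible ones
(Section~\ref{sec:level}). The four basic requirements on a model become a single
equation, and the condition for each axiom becomes a simple statement about the
sets $X$.

\smallskip\noindent
{\bf One cycle.} We compare four sources of rows and show that each produces only
rows that the next one also produces:
\[
\begin{array}{ccc}
\text{level valuations} & \xrightarrow{\ \text{Lemma~\ref{lem:sound}}\ } &
\text{maximally consistent sets}\\[3pt]
{\scriptstyle\text{Lemma~\ref{lem:worlds}}}\ \Big\uparrow & &
\Big\downarrow\ {\scriptstyle\text{Lemma~\ref{lem:canon}}}\\[3pt]
\text{worlds of Kripke models} &
\xleftarrow{\ \text{Theorems~\ref{th:frame}, \ref{th:analy}}\ } &
\text{quasi-models}
\end{array}
\]
A \emph{quasi-model} is like a model of~\cite{LOPC}, except that its rows have to
respect the tables only in the coordinate $x$ (Section~\ref{sec:partial}). This
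weakening is what removes the derivations. Maximally consistent sets plainly meet
the weaker demand, and the rest of the cycle shows that the full tables then hold
automatically.

\smallskip\noindent
{\bf What is borrowed.} The matrices, the models and the characteristic functions
come from~\cite{LOPC}, and Lemma~\ref{lem:sound} contains the usual soundness
argument for levels, also used there. The eight values are already arranged as two
signs times four modal statuses in~\cite{CFP20}, and describing tables by
coordinates is the method of swap structures~\cite{CPS}. That rows can be viewed
as worlds is observed in~\cite{LOPC} and~\cite[Remark~3]{LOP26}. Our tools are
classical: canonical models, generated submodels and
filtrations~\cite{LemmonScott,Segerberg,Chellas}, the shape of Euclidean
frames~\cite{Nagle}, and Pratt's elimination method~\cite{Pratt}. The contribution
is the way they are combined. Apart from the elementary facts recalled in
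Section~\ref{sec:prelim}, everything we use is proved below.

\section{Preliminaries}\label{sec:prelim}

The set $\For$ of formulas is generated from propositional variables by $\bot$,
$\to$ and $\Box$, with $\neg\alpha=\alpha\to\bot$ and
$\Diamond\alpha=\neg\Box\neg\alpha$. We put $\alpha^1=\alpha$ and
$\alpha^0=\neg\alpha$. Throughout, $\Lambda$ is a non-empty set of formulas closed
under subformulas, possibly infinite. On $\{0,1\}$, the symbol $\to$ is Boolean
implication, and $\min\varnothing=1$.

The logic $\ax{K}$ is axiomatized by the classical tautologies and the scheme
$\ax{k}$, with modus ponens and necessitation. The other logics of the cube add
some of the remaining schemes:
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\ax{k}:\ \Box(\alpha\to\beta)\to(\Box\alpha\to\Box\beta) &
\ax{d}:\ \Box\alpha\to\Diamond\alpha &
\ax{t}:\ \Box\alpha\to\alpha\\
\ax{b}:\ \alpha\to\Box\Diamond\alpha &
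\ax{4}:\ \Box\alpha\to\Box\Box\alpha &
\ax{5}:\ \Diamond\alpha\to\Box\Diamond\alpha .
\end{array}
\]
We fix a logic $L$ among
\[
\begin{array}{c}
\ax{K},\ \ax{KB},\ \ax{K4},\ \ax{K5},\ \ax{K45},\ \ax{KB45},\qquad
\ax{KD},\ \ax{KDB},\ \ax{KD4},\ \ax{KD5},\ \ax{KD45},\\
\ax{KT},\ \ax{KTB},\ \ax{KT4}=\ax{S4},\ \ax{KTB45}=\ax{S5}.
\end{array}
\]
We say that $L$ \emph{has} the schemes in its name, and also $\ax{d}$ if it has
$\ax{t}$. As is well known, these are all the schemes above that $L$ proves. Two
features of the list will be used. A logic with $\ax{b}$ has both or neither of
$\ax{4}$ and $\ax{5}$, and only $\ax{K5}$ and $\ax{KD5}$ have $\ax{5}$
without~$\ax{4}$.

Consequence is local: $\Gamma\vdash^L\alpha$ means that
$\gamma_1\wedge\dots\wedge\gamma_n\to\alpha$ is a theorem of $L$ for some
$\gamma_1,\dots,\gamma_n\in\Gamma$, $n\geq0$. We take three elementary facts for
granted (see~\cite{Chellas}).
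\begin{itemize}
\item A set is maximally consistent iff it contains all theorems and its
indicator function treats $\bot$ and $\to$ classically.
\item Every consistent set has a maximally consistent extension (Lindenbaum).
Hence $\Gamma\vdash^L\alpha$ iff $\alpha$ lies in every maximally consistent set
containing $\Gamma$.
\item If $\beta_1,\dots,\beta_n\vdash^L\gamma$, then
$\Box\beta_1,\dots,\Box\beta_n\vdash^L\Box\gamma$ (the rule RK, $n\geq0$).
\end{itemize}

An \emph{$L$-relation} is a binary relation that is serial, reflexive, symmetric,
transitive or Euclidean whenever $L$ has $\ax{d}$, $\ax{t}$, $\ax{b}$, $\ax{4}$ or
$\ax{5}$, respectively. Here $R$ is Euclidean if $sRr$ and $sRq$ imply $rRq$. A
\emph{Kripke model for $L$} is a Kripke model whose accessibility relation is an
$L$-relation. We write $\tv{\alpha}{s}\in\{0,1\}$ for the truth value of $\alpha$
at the world $s$, so that $\tv{\Box\alpha}{s}=\min\{\tv{\alpha}{r}\mid sRr\}$.

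\section{Level Valuations}\label{sec:level}

We first restate the level semantics of~\cite{LOPC} in coordinates
(Sections~\ref{sec:values} and~\ref{sec:matrices}). We then prove the two arrows
of the cycle that involve it (Section~\ref{sec:sound}).

\subsection{Truth Values as Pairs}\label{sec:values}

Let $\V=\{0,1\}\times\wp(\{0,1\})$. Assigning $(x,X)$ to $\alpha$ is meant to say
that $\alpha^x$ holds, and that $\Diamond\alpha^c$ holds exactly for $c\in X$. The
names used in~\cite[Table~1]{LOPC} are as follows.
\[
\begin{array}{c|c@{\quad}c@{\quad}c@{\quad}c}
 & \ X=\varnothing & X=\{0\} & X=\{0,1\} & X=\{1\}\\ \hline
x=1\ & \vt_1 & \vt_2 & \vt & \vT\\
x=0\ & \vf_1 & \vF & \vf & \vf_2
\end{array}
\]
A value is \emph{designated} if $x=1$ and \emph{stable} if $X=\varnothing$. The
sets $\mathcal{N}$, $\mathcal{I}$, $\mathcal{P}$ and $\mathcal{PN}$ of~\cite{LOPC}
are defined by $0\notin X$, $1\notin X$, $1\in X$ and $0\in X$, respectively.

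\subsection{Matrices and Levels}\label{sec:matrices}

An Nmatrix interprets each connective by a function that returns a non-empty set
of permitted values.

\begin{definition}[Nmatrix of $L$]\label{def:matrix}
The set $\V(L)$ consists of the values $(x,X)$ such that $X\neq\varnothing$ if $L$
has $\ax{d}$; $x\in X$ if $L$ has $\ax{t}$; and $X=\varnothing$ or $x\in X$ if
$L=\ax{KB45}$. The permitted values are the members of $\V(L)$ of the following
forms.
\begin{itemize}
\item For $\bot$: $(0,\varnothing)$ and $(0,\{0\})$.
\item For $(x,\varnothing)\to(y,\varnothing)$: $(x\to y,\varnothing)$. For
$\Box(x,\varnothing)$: $(1,\varnothing)$.
\item For $(x,X)\to(y,Y)$ with $X,Y\neq\varnothing$: $(x\to y,Z)$, with $Z$ as in
the upper part of Table~\ref{tab:matrix}.
\item For $\Box(x,X)$ with $X\neq\varnothing$: any $(z,Z)$ that meets the
applicable conditions in the lower part of Table~\ref{tab:matrix}.
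\end{itemize}
\end{definition}

\begin{table}[t]
\centering
$\begin{array}{c|c@{\qquad}c@{\qquad}c}
Z & \ Y=\{0\} & Y=\{0,1\} & Y=\{1\}\\ \hline
X=\{0\} & \{1\} & \{1\} & \{1\}\\
X=\{0,1\}\ & \{0,1\} & \{0,1\}\text{ or }\{1\} & \{1\}\\
X=\{1\} & \{0\} & \{0,1\} & \{1\}
\end{array}$

\bigskip
\setlength{\tabcolsep}{5pt}
\begin{tabular}{l|l|l|l}
 & $L$ has & Condition on $(z,Z)$ & Effect on named values\\ \hline
 & (always) & $z=\min X$, $Z\neq\varnothing$ &
$\vF,\vf,\vt_2,\vt\mapsto\{\vF,\vf,\vf_2\}$;\ \ $\vf_2,\vT\mapsto\{\vT,\vt,\vt_2\}$\\
(Mb) & $\ax{b}$ & $x=0\Rightarrow Z=\{0\}$ &
$\vF,\vf\mapsto\{\vF\}$;\ \ $\vf_2\mapsto\{\vt_2\}$\\
(M4) & $\ax{4}$ & $z=1\Rightarrow Z=\{1\}$ & $\vf_2,\vT\mapsto\{\vT\}$\\
(M5) & $\ax{5}$ & $|Z|=1$, and $z=0\Rightarrow Z=\{0\}$ &
$\vF,\vf,\vt_2,\vt\mapsto\{\vF\}$;\ \ $\vf_2,\vT\mapsto\{\vT,\vt_2\}$\\
(Mt) & $\ax{t}$, or $\ax{d}$ and $\ax{4}$ & $X=\{0\}\Rightarrow Z=\{0\}$ &
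$\vF,\vt_2\mapsto\{\vF\}$
\end{tabular}
\medskip
\caption{Implication (above) and necessity (below) on non-stable values.}
\label{tab:matrix}
\end{table}

These are the matrices of~\cite[Definition~4 and Table~2]{LOPC}. To recover the
column printed there for $\Box$ in $L$, intersect the applicable lines of our last
column with each other and with $\V(L)$. We have left out only the implications
between a stable and a non-stable value. Neither semantics ever consults them,
since mixing the two kinds of value is excluded at level~$0$ and, in a model, by
condition~\eqref{eq:R} below. We therefore build this exclusion into the notion of
valuation.

For $v:\Lambda\to\V$ we write $v(\alpha)=(x_v(\alpha),X_v(\alpha))$, and we say
that $v$ \emph{designates} $\alpha$ if $x_v(\alpha)=1$.

\begin{definition}[Level valuation]\label{def:level}
A \emph{valuation on $\Lambda$} is a map $v:\Lambda\to\V(L)$ that gives each
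non-variable formula a value permitted by the values of its immediate subformulas,
and whose values are all stable or all non-stable. Let $\Lev_0$ be the set of
valuations on $\For$, and let
\[
\Lev_{n+1}=\{v\in\Lev_n\mid v(\alpha)\in\{\vT,\vt_1\}
\text{ whenever all members of $\Lev_n$ designate }\alpha\}.
\]
The \emph{level valuations} are the members of $\bigcap_n\Lev_n$. We write
$\Gamma\models^L_{\mathrm{lev}}\alpha$ if every level valuation that designates all
of $\Gamma$ designates $\alpha$.
\end{definition}

In the definition of $\Lev_{n+1}$ we already know that $x_v(\alpha)=1$, so the
requirement is just $0\notin X_v(\alpha)$.

\subsection{Soundness and Adequacy}\label{sec:sound}

\begin{definition}[Characteristic function]\label{def:char}
For a maximally consistent set $\Delta$, let $v_\Delta(\alpha)=(x,X)$, where $x=1$
iff $\alpha\in\Delta$, and $X=\{c\mid\Diamond\alpha^c\in\Delta\}$.
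\end{definition}

\begin{lemma}[Soundness of the levels]\label{lem:sound}
Every level valuation is $v_\Delta$ for some maximally consistent set $\Delta$.
\end{lemma}
\begin{proof}
Let $v\in\Lev_0$. The map $x_v$ treats $\bot$ and $\to$ classically, so $v$
designates all tautologies. Also $X_v(\neg\alpha)=\{1-c\mid c\in X_v(\alpha)\}$:
this is trivial for stable values, and is the column $Y=\{0\}$ otherwise. Since
$x_v(\Box\alpha)=\min X_v(\alpha)$, we obtain
\begin{equation}\label{eq:read}
v\text{ designates }\Box\alpha\iff 0\notin X_v(\alpha),\qquad
v\text{ designates }\Diamond\alpha^c\iff c\in X_v(\alpha).
\end{equation}

Next, $v$ designates the modal axioms of $L$. If its values are stable, then $L$
has neither $\ax{d}$ nor $\ax{t}$, and the other axioms hold because every boxed
formula is designated. Otherwise, $\Box\alpha$ is designated iff
$X_v(\alpha)=\{1\}$. Then $\ax{k}$ follows from the row $X=\{1\}$ for implication,
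$\ax{d}$ from~\eqref{eq:read}, $\ax{t}$ from $x_v(\alpha)\in X_v(\alpha)$, and
$\ax{4}$ from (M4). The antecedents of $\ax{b}$ and $\ax{5}$ say that
$x_v(\neg\alpha)=0$ and $x_v(\Box\neg\alpha)=0$, respectively. Then (Mb),
respectively (M5), gives $X_v(\Box\neg\alpha)=\{0\}$. Thus
$X_v(\Diamond\alpha)=\{1\}$, and $\Box\Diamond\alpha$ is designated.

By induction on derivations, each theorem is designated throughout some $\Lev_n$.
For modus ponens take the larger of the two indices, and for necessitation add
one. So if $v$ is a level valuation, $\Delta=\{\alpha\mid x_v(\alpha)=1\}$ contains
all theorems and is maximally consistent. By~\eqref{eq:read}, $v=v_\Delta$.\qed
\end{proof}

\begin{lemma}[Adequacy of worlds]\label{lem:worlds}
For every world $s$ of a Kripke model for $L$, the map
\[
\tau_s(\alpha)=\bigl(\tv{\alpha}{s},\ \{\tv{\alpha}{r}\mid sRr\}\bigr)
\]
is a level valuation.
\end{lemma}
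\begin{proof}
The values lie in $\V(L)$. Indeed, seriality gives $X\neq\varnothing$, and $sRs$
gives $x\in X$; in $\ax{KB45}$, symmetry and transitivity give $sRs$ as soon as $s$
has a successor. If $s$ has no successor, all values are stable and the clauses for
stable values clearly hold.

Suppose that $s$ has a successor. Then no value is stable, and
$\tau_s(\bot)=(0,\{0\})$. Let $X$, $Y$, $Z$ be the second coordinates at $\alpha$,
$\beta$, $\alpha\to\beta$. If $X=\{0\}$ or $Y=\{1\}$, then $Z=\{1\}$. If $X=\{1\}$,
then $Z=Y$. If $Y=\{0\}$, then $Z=\{1-c\mid c\in X\}$. In the remaining case
$1\in Y$, so $1\in Z$. This is the table for implication.

Now let $\tau_s(\alpha)=(x,X)$ and $\tau_s(\Box\alpha)=(z,Z)$, so that $z=\min X$.
\begin{description}
\item[(Mb)] Every successor of $s$ sees $s$. So if $x=0$, then $\Box\alpha$ fails
at all of them.
\item[(M4)] Successors of $s$ see only successors of $s$. So if $z=1$, then
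$\Box\alpha$ holds at all of them.
\item[(M5)] Any two successors $r,r'$ of $s$, equal or not, see each other. So if
$z=0$, then $\Box\alpha$ fails at all of them. Moreover, $rRr'$ and $rRq$ give
$r'Rq$. Hence $r$ and $r'$ see the same worlds, and $|Z|=1$.
\item[(Mt)] Every successor of $s$ sees some successor of $s$, by reflexivity or by
seriality and transitivity. So if $X=\{0\}$, then $\Box\alpha$ fails at all of them.
\end{description}
Thus $\tau_s\in\Lev_0$ for all $s$. Assume that $\tau_s\in\Lev_n$ for all $s$. A
formula $\alpha$ designated throughout $\Lev_n$ is then true at every world, so
$0\notin X_{\tau_s}(\alpha)$. Hence $\tau_s\in\Lev_{n+1}$ for all $s$.\qed
\end{proof}

\section{Partial Valuations and Decision Procedures}\label{sec:partial}

This section supplies the other two arrows and derives the main theorem. The
entries of Table~\ref{tab:matrix} play no further part in its proof.

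\subsection{Models and Relational Conditions}\label{sec:models}

A \emph{row} on $\Lambda$ is a map $v:\Lambda\to\V$ such that
\[
x_v(\bot)=0,\qquad x_v(\alpha\to\beta)=x_v(\alpha)\to x_v(\beta),\qquad
x_v(\Box\alpha)=\min X_v(\alpha)
\]
whenever the formula on the left belongs to $\Lambda$. Every valuation on
$\Lambda$ is a row. Statements such as $x_w\in X_v$ and $X_w\subseteq X_v$ are
understood pointwise, that is, at every $\alpha\in\Lambda$.

\begin{definition}[Model]\label{def:model}
A \emph{quasi-model} on $\Lambda$ is a set $\Pi$ of rows on $\Lambda$, with a
relation $R\subseteq\Pi\times\Pi$, such that
\begin{equation}\tag{R}\label{eq:R}
X_v(\alpha)=\{x_w(\alpha)\mid vRw\}\qquad(v\in\Pi,\ \alpha\in\Lambda),
\end{equation}
and such that, for each scheme that $L$ has, the corresponding conditions below
hold for all $u,v,w\in\Pi$:
\[
\begin{array}{l@{\ \ }l@{\qquad}l@{\ \ }l}
\mathrm{(Rd)} & X_v(\alpha)\neq\varnothing\text{ for all }\alpha\in\Lambda &
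\mathrm{(R4)} & vRw\Rightarrow X_w\subseteq X_v\\
\mathrm{(Rt)} & x_v\in X_v &
\mathrm{(R5)} & vRw\Rightarrow X_v\subseteq X_w\\
\mathrm{(Rb)} & vRw\Rightarrow x_v\in X_w &
\mathrm{(R5')} & vRw\text{ and }(vRu\text{ or }wRu)\Rightarrow X_u\subseteq X_v\cup X_w .
\end{array}
\]
A \emph{model} is a quasi-model whose rows are valuations, and a \emph{partial
level-valuation} is a row of some model. We write
$\Gamma\models^L_{\mathrm{par}}\alpha$ if every partial level-valuation on the
subformula closure of $\Gamma\cup\{\alpha\}$ that designates all of $\Gamma$
designates $\alpha$.
\end{definition}

These models are the ones of~\cite[Definition~7]{LOPC}. The inclusion $\subseteq$
in~\eqref{eq:R} expresses the two support requirements stated there, and
$\supseteq$ expresses the two necessitation conditions. Each of the other six
conditions merges a pair of lines of~\cite[Table~3]{LOPC}.\footnote{The formula
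displayed in~\cite[Definition~8]{LOPC} ranges over all partial valuations. We read
it as ranging over partial level-valuations, as the surrounding text requires.
Otherwise, assigning $\vt$ to both $p$ and $p\to p$ would refute $\Box(p\to p)$.}

Only (R5$'$) involves more than one edge. We handle it through the following
stronger form.

\begin{lemma}[Euclidean condition]\label{lem:E}
Let $R$ be a relation on rows that satisfies {\rm(R5)}. If $R$ satisfies
{\rm(R5$'$)} or is Euclidean, then
\begin{equation}\tag{E}\label{eq:E}
vRw\text{ and }(vRu\text{ or }wRu)\ \Rightarrow\ X_u=X_w .
\end{equation}
\end{lemma}
\begin{proof}
Under (R5$'$) we have $X_u\subseteq X_v\cup X_w=X_w$. The reverse inclusion follows
by exchanging $u$ and $w$ if $vRu$, and from (R5) if $wRu$. If $R$ is Euclidean,
then $wRu$ and $wRw$ hold in both cases. Hence $uRw$, and (R5) applies in both
directions.\qed
\end{proof}

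\paragraph{Frames.}
For rows $v,w$ on $\Lambda$, write $vSw$ if an edge from $v$ to $w$ is allowed,
that is, if
\[
x_w\in X_v,\qquad x_v\in X_w\ \text{ if $L$ has }\ax{b},\qquad
X_w\subseteq X_v\ \text{ if $L$ has }\ax{4},\qquad
X_v\subseteq X_w\ \text{ if $L$ has }\ax{5}.
\]
In every quasi-model, $R\subseteq S$.

\begin{theorem}[Frame properties]\label{th:frame}
For every quasi-model $\langle\Pi,R\rangle$ there is an $L$-relation
$R^*\supseteq R$ on $\Pi$ such that $\langle\Pi,R^*\rangle$ is a quasi-model.
\end{theorem}
\begin{proof}
Any $L$-relation $R^*$ on $\Pi$ with $R\subseteq R^*\subseteq S$ will do. The two
inclusions give the two halves of~\eqref{eq:R}, the second also gives (Rb), (R4)
and (R5), and Lemma~\ref{lem:E} gives (R5$'$). Seriality needs no attention, because
(Rd) and~\eqref{eq:R} make $R$ itself serial.

If $L$ is neither $\ax{K5}$ nor $\ax{KD5}$, let $R^*$ be the restriction of $S$ to
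$\Pi$.
\begin{itemize}
\item With $\ax{t}$, it is reflexive by (Rt).
\item With $\ax{b}$, its definition is symmetric in $v$ and $w$, since $L$ has both
or neither of $\ax{4}$ and $\ax{5}$.
\item With $\ax{4}$, let $uSv$ and $vSw$. Then $x_w\in X_v\subseteq X_u$ and
$X_w\subseteq X_u$. If $L$ has $\ax{5}$, then $X_u=X_v=X_w$. If $L$ has $\ax{b}$,
and hence $\ax{5}$, then $x_u\in X_v=X_w$. So $uSw$.
\item With $\ax{5}$, and hence $\ax{4}$, let $uSv$ and $uSw$. Then $X_u=X_v=X_w$
and $x_v,x_w\in X_u$. So $vSw$.
\end{itemize}

If $L$ is $\ax{K5}$ or $\ax{KD5}$, let $\Pi^+$ be the set of rows with an
$R$-predecessor, and put
\[
R^*=R\cup\{(w,u)\in\Pi^+\times\Pi^+\mid X_w=X_u\}.
\]
If $vRu$, then $x_u\in X_v\subseteq X_u$. So $x_u\in X_u$ for all $u\in\Pi^+$, and
the new pairs belong to $S$. Any two $R^*$-successors of a row $v$ lie in $\Pi^+$
and have the same $X$. For $v\notin\Pi^+$ this is the first case of~\eqref{eq:E}.
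For $v\in\Pi^+$, the second case of~\eqref{eq:E} and the definition of $R^*$ show
that $X_w=X_v$ whenever $vR^*w$. Hence $R^*$ is Euclidean.\qed
\end{proof}

\subsection{Analyticity, Co-analyticity and Completeness}\label{sec:main}

\begin{theorem}[Analyticity]\label{th:analy}
Every row of a quasi-model extends to a level valuation. In particular, every
quasi-model is a model.
\end{theorem}
\begin{proof}
Take $R^*$ from Theorem~\ref{th:frame}. Make $\langle\Pi,R^*\rangle$ a Kripke model
for $L$ by letting a variable $p$ be true at $v$ iff $p\in\Lambda$ and $x_v(p)=1$.
By induction, $\tv{\alpha}{v}=x_v(\alpha)$ for all $\alpha\in\Lambda$ and
$v\in\Pi$. The Boolean steps are part of the definition of a row, and the modal
step is
\[
\tv{\Box\alpha}{v}=\min\{x_w(\alpha)\mid vR^*w\}=\min X_v(\alpha)=x_v(\Box\alpha).
\]
By~\eqref{eq:R}, the second coordinates of $\tau_v$ and $v$ also agree on
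$\Lambda$. So $\tau_v$ extends $v$, and it is a level valuation by
Lemma~\ref{lem:worlds}. Being a restriction of a valuation, $v$ is a valuation.\qed
\end{proof}

The last arrow is the smallest filtration of a generated submodel of the canonical
model.

\begin{lemma}[Canonical rows]\label{lem:canon}
For every maximally consistent set $\Delta$, the restriction $v_\Delta\res\Lambda$
is a row of a quasi-model on $\Lambda$.
\end{lemma}
\begin{proof}
Let $\Theta,\Xi$ range over maximally consistent sets, and write $x_\Theta$ and
$X_\Theta$ for the coordinates of $v_\Theta$. By RK, $\Box\neg\neg\alpha$ and
$\Box\alpha$ are equivalent, so
\begin{equation}\label{eq:box}
c\notin X_\Theta(\alpha)\iff\Box\alpha^{1-c}\in\Theta .
\end{equation}
The case $c=0$ shows that $v_\Theta$ is a row on $\For$. Put $v_\Theta\prec v_\Xi$
if $x_\Xi\in X_\Theta$. By~\eqref{eq:box}, this holds iff
$\{\beta\mid\Box\beta\in\Theta\}\subseteq\Xi$.

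The relation $\prec$ satisfies~\eqref{eq:R}. One inclusion is its definition. For
the other, let $\Diamond\alpha^c\in\Theta$. The set
$\{\beta\mid\Box\beta\in\Theta\}\cup\{\alpha^c\}$ is consistent, since otherwise RK
would give $\Box\neg\alpha^c\in\Theta$. Any maximally consistent extension $\Xi$
of it has $v_\Theta\prec v_\Xi$ and $x_\Xi(\alpha)=c$.

When they apply, (Rd), (Rt), (Rb), (R4) and (R5) follow at once from the respective
theorems
\[
\Box\alpha\to\Diamond\alpha,\qquad
\alpha^c\to\Diamond\alpha^c,\qquad
\alpha^c\to\Box\Diamond\alpha^c,\qquad
\Box\alpha^{1-c}\to\Box\Box\alpha^{1-c},\qquad
\Diamond\alpha^c\to\Box\Diamond\alpha^c .
\]

Now let $W$ be the set of rows reachable from $v_\Delta$ in zero or more
$\prec$-steps, and put
\[
\Pi=\{v\res\Lambda\mid v\in W\},\qquad
R=\{(v\res\Lambda,\,w\res\Lambda)\mid v\in W,\ v\prec w\}.
\]
Condition~\eqref{eq:R} is inherited, because members of $W$ with the same
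restriction contribute the same set $X_v(\alpha)$ for $\alpha\in\Lambda$. The
conditions on a single row or a single edge are inherited too.

It remains to check (R5$'$) when $L$ has $\ax{5}$. In that case $\prec$ is
Euclidean, since $v\prec w$ and $v\prec u$ give $x_u\in X_v\subseteq X_w$.
By~\eqref{eq:E} and induction along paths, all rows reachable from $v_\Delta$ in one
or more steps have the same $X$. The rows $u$ and $w$ in (R5$'$) have
$R$-predecessors, so they are restrictions of such rows, and $X_u=X_w$.\qed
\end{proof}

We can now close the cycle.

\begin{theorem}[Soundness and completeness]\label{th:main}
Let $L$ be any of the fifteen logics of the cube.
\begin{enumerate}
\item For every non-empty $\Lambda$ closed under subformulas, the partial
level-valuations on $\Lambda$ are exactly the restrictions to $\Lambda$ of the level
valuations (analyticity and co-analyticity).
\item For all $\Gamma\subseteq\For$ and $\alpha\in\For$,
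\[
\Gamma\vdash^L\alpha\iff\Gamma\models^L_{\mathrm{lev}}\alpha
\iff\Gamma\models^L_{\mathrm{par}}\alpha .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $A$ be the set of restrictions to $\Lambda$ of level valuations, $B$ the set of
restrictions of the functions $v_\Delta$, and $C$ the set of partial
level-valuations on $\Lambda$. Lemma~\ref{lem:sound} gives $A\subseteq B$.
Lemma~\ref{lem:canon} gives $B\subseteq C$, since quasi-models are models.
Theorem~\ref{th:analy} gives $C\subseteq A$. So $A=B=C$, which proves~(1).

For~(2), let $\Lambda$ be the subformula closure of $\Gamma\cup\{\alpha\}$. The
three statements say that every member of $B$, of $A$ and of $C$, respectively,
designates $\alpha$ if it designates all of $\Gamma$.\qed
\end{proof}

This establishes Theorems~1, 2 and~4--7 of~\cite{LOPC}. Our
Theorem~\ref{th:frame} gives part~(3) of their Theorem~3, which is the part about
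models. For finite $\Gamma$ there are only finitely many pairs
$\langle\Pi,R\rangle$ to test against Definition~\ref{def:model}, so
Theorem~\ref{th:main} already provides a decision procedure.

\subsection{Filtering the Truth Table}\label{sec:delete}

The procedure of~\cite{Gratz,LOPC} writes out the full table and then deletes
unsupported rows. As a complement to the main theorem, we justify this form of it
too. The deletion test never needs (R5$'$).

\begin{proposition}[Row deletion]\label{prop:delete}
Let $\Lambda$ be finite. Start with all valuations on $\Lambda$. As long as
possible, delete a row $v$ for which there are $\alpha\in\Lambda$ and
$c\in X_v(\alpha)$ such that no remaining row $w$ has $vSw$ and $x_w(\alpha)=c$.
The process stops after at most $8^{|\Lambda|}$ deletions and, whatever their
order, leaves exactly the partial level-valuations.
\end{proposition}
\begin{proof}
There are at most $8^{|\Lambda|}$ rows. By~\eqref{eq:R} and $R\subseteq S$, no row
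of a model can be the first of that model to be deleted. Conversely, let $\Pi$ be
the set of surviving rows, and restrict $S$ to $\Pi$. Then $\langle\Pi,S\rangle$
satisfies all applicable conditions except possibly (R5$'$). That condition follows
from (R4), so we are done unless $L$ is $\ax{K5}$ or $\ax{KD5}$.

In these two cases, fix $v\in\Pi$, and let $U$ be the set of rows reachable from $v$
in one or more $S$-steps. If $U=\varnothing$, then
$\langle\{v\},\varnothing\rangle$ is a model. Otherwise, let every member of $U$
see all of $U$, and add a new root $\rho$, a copy of $v$, that sees the
$S$-successors of $v$. This frame is serial and Euclidean. Interpret the variables
as in Theorem~\ref{th:analy}.

Let $\Box\alpha\in\Lambda$. Since $v$ has a successor, (M5) gives
$X_v(\Box\alpha)=\{c\}$ for some $c$. By (R5) and (M5), $X_w(\Box\alpha)=\{c\}$ for
all $w\in U$. Each $w\in U$ has an $S$-predecessor in $U\cup\{v\}$, so
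$x_w(\Box\alpha)=c$ and, by (R5), $x_w\in X_w$. If $c=1$, it follows that
$x_u(\alpha)=1$ for all $u\in U$. If $c=0$, then~\eqref{eq:R}, applied to any member
of $U$, gives $u\in U$ with $x_u(\alpha)=0$. In both cases
\[
x_w(\Box\alpha)=\min\{x_u(\alpha)\mid u\in U\}\qquad(w\in U).
\]
This identity on $U$, and~\eqref{eq:R} at the root, are what the induction in
Theorem~\ref{th:analy} requires. Hence $\tau_\rho$ extends $v$, and $v$ is a partial
level-valuation by Lemma~\ref{lem:worlds} and Theorem~\ref{th:main}.\qed
\end{proof}

\section{Concluding Remarks}\label{sec:conc}

Each of the three case analyses of~\cite{LOPC} has been replaced by a general
argument. Characteristic functions obey the tables because they are realized at
worlds. A row extends to all formulas at once, because a Kripke model makes all the
non-deterministic choices. Supporting rows exist by a single application of
Lindenbaum's lemma. What is left is a short check for each axiom, and the separate
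definition of $R^*$ for $\ax{K5}$ and $\ax{KD5}$.

Kripke models served only as a device of proof, and neither semantics was altered.
Kripke completeness and the finite model property of the fifteen logics are in fact
consequences of the cycle: if $\alpha$ is not a theorem, then
Lemma~\ref{lem:canon} and the proof of Theorem~\ref{th:analy}, applied to the
subformulas of $\alpha$, give a finite Kripke model for $L$ that refutes it. We have
not considered logics outside the cube.

\end{document}
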